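# Near-Optimal Tuple-Based Skew Join for β-Acyclic Queries at Every Skew Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew factor of a join is its output size divided by its input size. For every fixed β-acyclic join and every skew factor, we determine the load that a cluster of $t$ machines needs, up to factors polylogarithmic in the input size $N$. We consider constant-round tuple-based algorithms and assume $N\ge t^{1+\varepsilon}$. For β-acyclic joins, this settles the output-optimality problem left open by Hu and Yi. In fact one deterministic algorithm, PlanJoin, is near-optimal in the worst case under every collection of upper bounds on table sizes, output size, subjoin sizes, and the maximum degrees and degree moments of the join keys. It also divides the output evenly among the machines. The same method gives the worst-case I/O cost of β-acyclic joins with unequal table sizes, again up to polylogarithmic factors.

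## 1 Introduction

In a **computer cluster**, $t$ machines with private memories cooperate by exchanging messages. Programs written in **MPI** or **MapReduce** run as a sequence of synchronized rounds, and the busiest machine sets the length of each round.

Huang and Fu [1] call an algorithm **$(\alpha,k)$-minimal** if it takes $\alpha$ rounds, keeps the workload and traffic of every machine within a factor $k$ of an even share, and divides the sequential computation evenly up to a constant. Their shares take the output into account, because the output of a join can be far larger than its input.

### 1.1 The Multiway Skew Join Problem

A join with $N$ input tuples and $\mathrm{OUT}$ results has **skew factor** $\sigma=\mathrm{OUT}/N$. For two tables, the StatJoin algorithm of [1] collects key frequencies and uses them to distribute the results. It is $(3,2+t/\sigma)$-minimal under a mild condition on the big keys. The least possible communication for two tables is now known as well [2, 3].

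Much less is known for more tables. Hu and Yi [4] compute any acyclic join with load $O(N(1+\sqrt\sigma)/t)$. They give an optimal algorithm for r-hierarchical joins. For the other acyclic joins they prove their bound tight, up to a logarithm, when $\sigma=O(t)$. At the other extreme, the optimal load for unrestricted output is $\Theta(N/t^{1/\rho})$, where $\rho$ is the edge cover number [5].

For a chain of three tables these two regimes meet. For larger joins, Hu and Yi leave the range in between open. This is the range $\sigma\gg t$ for which StatJoin was designed.

We close the gap for **β-acyclic** joins, those in which every subset of the tables is acyclic. They include chains, star and snowflake schemas, all Berge-acyclic and hierarchical joins, and many joins on overlapping composite keys.

### 1.2 Optimality with Respect to Statistics

The skew factor is only one of the statistics that a cluster can collect. Others are table sizes, numbers of distinct keys, degree moments and subjoin sizes. If we know upper bounds on some of them, the best guarantee we can hope for is the cost of the hardest instance that respects those bounds. We show that a single algorithm attains this guarantee, whichever bounds are chosen.

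### 1.3 Main Contributions

Our results concern a fixed β-acyclic query with $N\ge t^{1+\varepsilon}$. Optimality is among tuple-based algorithms and up to a factor polylogarithmic in $N$.

1. We give a deterministic constant-round algorithm, PlanJoin, in which each machine emits at most $\lceil\mathrm{OUT}/t\rceil$ results (Theorem 1).
2. We prove a matching lower bound (Theorem 2). Together they show that PlanJoin is worst-case optimal under any upper bounds on tree-shaped statistics of bounded height (Theorem 3).
3. We obtain a formula for the optimal load in terms of the table sizes and the output size (Corollary 1). For example, a star schema with $q\ge3$ many-to-many arms, $\sigma=t^2$ and $N\ge t^q$ has optimal load $\tilde\Theta(N/t^{1/3})$. The better of the two bounds above is $N/t^{1/q}$.
4. PlanJoin is $(O(1),1+o(1))$-minimal once $\sigma$ exceeds a polylogarithm (Corollary 2). It is also near-optimal in external memory (Corollary 3).

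Section 2 gives the definitions. Section 3 presents PlanJoin, Section 4 proves the lower bound, and Section 5 combines the two. Section 6 reviews related work and Section 7 concludes.

## 2 Model and Definitions

### 2.1 Rounds and Load

The query is the natural join of tables $R_1,\dots,R_\ell$ with nonempty schemas $e_1,\dots,e_\ell$. Tables are sets. Duplicates can be handled by a private identifier attribute, which preserves β-acyclicity. The join of an instance $I$ is written $J(I)$. A tuple that takes part in no result is **dangling**.

The input has at most $N$ tuples and is spread evenly, where $N\ge\max(2,t^{1+\varepsilon})$ for a constant $\varepsilon>0$. The query is fixed, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide constant powers of $\log N$. A tuple or an integer of $O(\log N)$ bits is one word.

The **load** is the largest number of words that a machine stores, sends or receives in a round. Emitted results are counted separately. As in [4], the load is regarded as at least $N/t$.

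An algorithm is **tuple-based** if a machine emits a result only after holding the $\ell$ input tuples that form it. A **cell of size $L$** is a subinstance with at most $L$ tuples in each table. Define

$$\mathrm{opt}(I,t)=\min\{L:\ J(I)\text{ is the union of the joins of } t \text{ cells of size } L\}.$$

Every correct run of a constant-round tuple-based algorithm has load $\Omega(\mathrm{opt}(I,t))$. This holds even if the algorithm is randomized or knows $I$ in advance.

We use standard deterministic primitives. On at most $X$ records, where $X\ge t^{1+\varepsilon}$, sorting takes $O(1)$ rounds, load $O(X/t)$ and local time $O((X\log X)/t)$ [11]. So do prefix sums, sums by key, predecessor search and semijoins [3, 4].

A binary join whose input and output have size at most $X$ can be materialized at the same cost. We number its results by prefix sums, give each machine a range of numbers, and fetch the two tuples of each result by predecessor search. Along a join tree, these primitives remove dangling tuples and count the results of an acyclic join [12, 4].

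### 2.2 β-Acyclic Queries and Keys

A **β-cycle** in a family of sets consists of members $w_1,\dots,w_m$ and points $x_1,\dots,x_m$, with $m\ge3$, such that $x_i$ lies in $w_i$ and $w_{i+1}$ and in no other $w_j$. Indices are taken modulo $m$. A family without a β-cycle is **β-acyclic**.

This property survives the deletion of points or members. It also survives **transposition**, which exchanges the roles of points and members. We use two classical facts about β-acyclic families.

* **(F1)** Every subfamily has a join tree, that is, a tree on its members in which the members containing any given point are connected [9].
* **(F2)** If there is at least one point, then for some point the members containing it form a chain under inclusion [10].

We assume that the schemas form a β-acyclic family. By applying (F2) repeatedly, we can number the attributes $1,2,\dots$ so that, for each $j$, the sets $e_i\cap[j]$ containing $j$ form a chain.

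A **key** is a set $e_i\cap[j]$ with $j\ge0$. Let $\mathcal K$ be the set of keys. The keys with largest attribute $j$ form a chain. We call its smallest member the **initial key** of $j$. It is contained in every key that contains $j$.

Keys are closed under intersection. Indeed, if $j=\max(u\cap v)$, then $u\cap v$ is the smaller of $u\cap[j]$ and $v\cap[j]$.

The family $\mathcal K$ is also β-acyclic. If $x_i=j$ were the largest point of a β-cycle, then $w_i\cap[j]$ and $w_{i+1}\cap[j]$ would be incomparable keys with largest attribute $j$. These arguments apply to any β-acyclic family, so they also give a third known fact.

* **(F3)** Adding intersections of members preserves β-acyclicity.

We write $\subset$ for proper inclusion. An **ideal** is a nonempty set of keys that is closed under passing to smaller keys. The ideal generated by $C$ is written $\downarrow C$. Given tables $A_u$ with schemas $u\in D$, we write $A_D$ for their join.

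### 2.3 Statistics

Let $J_u(I)$ be the projection of $J(I)$ on the key $u$. For $v\subset u$, the **$u$-degree** of a tuple of $J_v$ is its number of extensions in $J_u$. For an ideal $D$, we call $J_D$ a **subjoin**.

**Definition 1 (Statistic).** A *pattern* $\tau$ is a finite rooted tree whose vertices are labelled by keys, with adjacent labels comparable. A *match* assigns a tuple of $J_u(I)$ to each vertex labelled $u$, so that adjacent tuples agree on the smaller label. The *statistic* $\tau(I)$ is the largest number of matches that share one root tuple.

When the root is labelled $\emptyset$, the statistic counts all matches. The following are statistics of height at most $2|\mathcal K|$:

* the sizes $|J_u|$ and the maximum degrees;
* the sums of $p$-th powers of degrees, for every positive integer $p$;
* the sizes $|J_D|$, including $\mathrm{OUT}=|J_{\mathcal K}|$.

For the last item, root a join tree of $D$ at $\emptyset$ and subdivide each edge by the intersection of its ends. From now on we fix any constant height bound $b\ge2|\mathcal K|$.

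### 2.4 Profiles and Plans

Let $n=(n_u)_{u\in\mathcal K}$ be positive numbers with $n_\emptyset=1$. Define the numbers $\mu_u$ recursively, and then $n(D)$ for any set $D$ of keys, by

$$n_u=\prod_{v\subseteq u}\mu_v,\qquad n(D)=\prod_{v\in D}\mu_v .$$

Thus $n(\cdot)$ is multiplicative over disjoint unions. The next lemma shows that it predicts subjoin sizes.

**Lemma 1.** *Let $D$ be an ideal and let $\theta\ge1$. Let $(A_u)_{u\in D}$ be tables with $\pi_vA_u\subseteq A_v$ for $v\subset u$. Suppose that, for all $v\subset u$ in $D$, each tuple of $A_v$ has at most $\theta n_u/n_v$ extensions in $A_u$. Then each tuple of $A_v$ has at most $\theta^{|D|}n(D)/n_v$ extensions in $A_D$. The same holds with "at least" and $1/\theta$ in place of "at most" and $\theta$.*

*Proof.* Root a join tree of $D$ at $v$ and extend the tuple from the root outwards. A key $u$ with parent $w$ offers at most $\theta n_u/n_{u\cap w}$ choices.

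The ratio $n_u/n_{u\cap w}$ is the product of $\mu_z$ over the keys $z$ contained in $u$ but not in $w$. For $z\in D$, the members of $D$ containing $z$ form a nonempty subtree. So $\mu_z$ occurs exactly once, at the top of that subtree, unless $z\subseteq v$. The ratios therefore multiply to $n(D)/n_v$. The lower bound is proved in the same way. ∎

**Definition 2 (Profile).** We call $n$ a *profile* if $n_v\le n_u$ whenever $v\subset u$, and $\mu_u\le1$ for every non-initial key $u$.

A profile describes a random database. At an initial key, $\mu_u$ is a domain size. At any other key it is a selectivity.

**Definition 3 (Plan).** A *plan* is a list of ideals $W=(W_1,\dots,W_\ell)$ with $e_i\in W_i$, such that the attribute sets $\bigcup W_1,\dots,\bigcup W_\ell$ form a β-acyclic family. We put $W_S=\bigcup_{i\in S}W_i$ and

$$\lambda(n,t)=\min_{W}\ \max_{\emptyset\ne S\subseteq[\ell]}\left(\frac{n(W_S)}{t}\right)^{1/|S|}.$$

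A plan replaces $R_i$ by the subjoin $J_{W_i}$, which leaves the full join unchanged. The choice $W_i={\downarrow}e_i$ is always a plan, and the number of plans depends only on the query.

## 3 PlanJoin - A Deterministic Algorithm

PlanJoin splits the instance by degrees, picks the best plan for each part, and cuts the resulting join into cells.

### 3.1 Statistics Collection

We first remove dangling tuples, and stop if nothing remains. Call the result $I_0$.

The **type** of a result $z$ records, for each pair of keys $v\subset u$, the integer part of the binary logarithm of the $u$-degree of $z_v$. Each entry can be read from one input tuple of $z$ once degrees are attached to the tuples. Hence the results of one type form the join of a subinstance.

A **split** replaces an instance by these subinstances, with their dangling tuples removed. We split $r$ times in succession, recomputing the degrees each time. The constant $r$ is fixed in Lemma 3. The nonempty instances obtained at the end are the **parts**. There are $\tilde O(1)$ of them, and their joins partition $J(I)$.

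For each part we count all subjoins. We then choose the plan that minimizes

$$L=\left\lceil\max_{S\ne\emptyset}\big(|J_{W_S}|/t\big)^{1/|S|}\right\rceil\tag{1}$$

and materialize the tables $T_i=J_{W_i}$. Each has at most $Lt$ tuples. The tables $J_u$ are projections of one relation, so no intermediate result along a join tree is larger than the final one. Each tuple of $T_i$ travels with the tuple of $R_i$ that it extends.

### 3.2 Cutting a Join into Cells

**Lemma 2.** *Let $T_1,\dots,T_\ell$ have β-acyclic schemas and let $L$ be a positive integer. Write $T_S$ for the join of the tables in $S$, with $|T_\emptyset|=1$, and let*

$$\Phi=\sum_{S\subseteq[\ell]}|T_S|/L^{|S|}.$$

*The full join can be partitioned into the joins of $O(\Phi)$ cells of size $2L$. The cells can be built by $O(1)$ primitives on $O(L\Phi)$ records.*

*Proof.* We use induction on $\ell$. For $\ell=0$ there is one cell.

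By the transpose of (F2), some table, say $T=T_\ell$, has attributes $x_1,\dots,x_m$ such that every schema meets this list in a prefix. Call a value prefix $\eta=(c_1,\dots,c_j)$ **heavy** if the set $T_\eta$ of tuples starting with it has more than $L$ members. Otherwise call it **light**. A heavy prefix has length $j<m$.

If $|T|\le L$, we add all of $T$ to each cell obtained for the other tables.

Otherwise, for each heavy $\eta$, list its nonempty light extensions by one value. An extension that is preceded by $y$ tuples in this list goes to group $\lfloor y/L\rfloor$. The tuples of a group form a **chunk** of depth $|\eta|$. The chunks partition $T$, each has fewer than $2L$ tuples, and $\eta$ has at most $2|T_\eta|/L$ of them.

The **residual instance** of a chunk of depth $j$ consists of the compatible tuples of the other tables. A compatible tuple agrees with $\eta$ on the attributes they share, and its value of $x_{j+1}$, if it has one, lies in the group. We recurse on each residual instance and add the chunk to all of its cells.

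It remains to count. Fix $S\subseteq[\ell-1]$ and $z\in T_S$, and suppose the schemas in $S$ contain exactly $x_1,\dots,x_p$ from the list.

* At most one chunk of depth less than $p$ is compatible with $z$, because its $\eta$ must be the longest heavy prefix of $z$.
* For each $j\ge p$, at most $2|T\ltimes z|/L$ chunks of depth $j$ are compatible with $z$.

Summing over $z$, the $S$-joins of all residual instances have total size at most $|T_S|+2m|T_{S\cup\{\ell\}}|/L$. Hence their values of $\Phi$ add up to at most $2m\Phi$. This proves the bound on the number of cells.

The terms with $|S|=1$ show that the residual instances at one level of the recursion hold $O(L\Phi)$ tuples in total. We process them together, tagging each tuple with the identifier of its instance. Sorting and prefix sums produce the chunks.

Binary joins then produce the next residual instances. A tuple containing $x_1,\dots,x_p$ is joined with the list of light extensions when $j<p$, and with the list of chunks on the first $p$ values when $j\ge p$. Finally, $\ell$ more binary joins deliver the chunks to the cells. All inputs and outputs have size $O(L\Phi)$. ∎

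In our application $T_S=J_{W_S}$, so (1) gives $\Phi\le2^\ell t$. Each part yields $O(t)$ cells.

### 3.3 Big and Small Bundles

We deal the cells of all parts evenly to the machines. Each machine receives a **bundle** of $\tilde O(1)$ cells and counts its results. Let $Q=\lceil\mathrm{OUT}/t\rceil$. A bundle is **big** if it has more than $Q$ results and **small** otherwise.

A small bundle is emitted by the machine that holds it. The spare capacity of a machine is $Q$ minus what it emits in this way. The total spare capacity is at least the number of results in big bundles.

We concatenate those results and use prefix sums to assign consecutive ranges according to spare capacity. A range has length at most $Q$, so it meets at most two big bundles. One binary join delivers the required copies.

### 3.4 PlanJoin Algorithm

---

**PlanJoin**

**Step 1:** Remove dangling tuples and split $r$ times by type.

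**Step 2:** In each part, count the subjoins and choose the plan minimizing (1).

**Step 3:** Materialize the tables $J_{W_i}$.

**Step 4:** Cut their join into cells by Lemma 2.

**Step 5:** Form bundles, assign the ranges, and emit the results.

---

All parts are processed simultaneously, each on all $t$ machines.

### 3.5 Analysis

A split can lower degrees, so even the last part need not be regular. We show that a constant number of splits nevertheless places a profile between the late degrees and the early ones.

Fix a part, and let $I_0\supseteq I_1\supseteq\dots\supseteq I_r$ be the sequence that produced it. For $0\le i<r$, let $\delta_i(u|v)$ be the entry for $v\subset u$ in the type that selects $I_{i+1}$ from $I_i$. Thus every tuple of $J_v(I_{i+1})$ has at least $2^{\delta_i(u|v)}$ and fewer than $2^{\delta_i(u|v)+1}$ extensions in $J_u(I_i)$.

**Lemma 3.** *There is a constant $c_0$, depending only on the query, such that for $r=b+2c_0+1$ every part has a profile $n$ with*

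$$2^{\delta_{r-1}(u|v)}\le n_u/n_v\le O\big(2^{\delta_b(u|v)}\big)\qquad\text{for all } v\subset u .$$

*Proof.* We use three properties.

(i) $\delta_i(u|v)\ge\delta_{i+1}(u|v)\ge0$, since degrees only decrease.

(ii) For $w\subset v\subset u$, put $\Sigma_i=\delta_i(u|v)+\delta_i(v|w)$. Then

$$\Sigma_{i+1}\le\delta_i(u|w)\qquad\text{and}\qquad\delta_{i+1}(u|w)\le\Sigma_i+2 .$$

For the first inequality, extend a tuple of $J_w(I_{i+2})$ to $J_v(I_{i+1})$ and then to $J_u(I_i)$, and apply (i). For the second, multiply the two upper bounds on the degrees in $I_{i+1}$.

(iii) If a key $u$ is the union of incomparable keys $v$ and $w$, then $\delta_i(u|v)\le\delta_i(w|v\cap w)$. This holds because an extension from $v$ to $u$ is determined by its projection on $w$.

Let $h=b+c_0$. We say that a real number $g$ **fits** $(u|v)$ with slack $c$ if

$$\delta_{h+c}(u|v)-c\ \le\ g\ \le\ \delta_{h-c}(u|v)+c .$$

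By (i), these intervals grow with $c$. Comparing their endpoints by (ii) gives two rules for $w\subset v\subset u$. Each rule raises the slack from $c$ to at most $2c+2$.

* *Adding.* If $g'$ fits $(u|v)$ and $g''$ fits $(v|w)$, then $g'+g''$ fits $(u|w)$.
* *Dividing.* If $g$ fits $(u|w)$, then $g=g'+g''$ for some $g'$ that fits $(u|v)$ and some $g''$ that fits $(v|w)$.

We construct numbers $y(u)$, starting from $y(\emptyset)=0$, such that every difference $y(u)-y(v)$ fits $(u|v)$. Suppose this has been done for the keys inside $[j-1]$. Let $u_1\subset\dots\subset u_m$ be the keys with largest attribute $j$, and let $v_p=u_p\setminus\{j\}$. We choose $g_m\le\dots\le g_1$ in turn and set $y(u_p)=y(v_p)+g_p$.

Start with $g_m=\delta_h(u_m|v_m)$. Suppose $g_{p+1}$ fits $(u_{p+1}|v_{p+1})$, and let $f=y(v_{p+1})-y(v_p)$. By adding, $g_{p+1}+f$ fits $(u_{p+1}|v_p)$. By dividing, it equals $f'+g'$, where $f'$ fits $(u_{p+1}|u_p)$ and $g'$ fits $(u_p|v_p)$. Put

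$$g_p=\max(g',g_{p+1}),\qquad\text{so that}\qquad y(u_{p+1})-y(u_p)=\min(f',f).$$

We have $u_{p+1}=u_p\cup v_{p+1}$ and $v_p=u_p\cap v_{p+1}$. By (iii), $g_{p+1}$ satisfies the upper bound for $(u_p|v_p)$, and $f$ satisfies the lower bound for $(u_{p+1}|u_p)$. Therefore $g_p$ fits $(u_p|v_p)$, and $\min(f',f)$ fits $(u_{p+1}|u_p)$.

Every key below $u_p$ is either an earlier member of the chain or a subset of $v_p$. So the remaining differences fit by adding.

The number of applications of the rules depends only on the query. Let $c_0$ bound the resulting slack, and put $n_u=2^{y(u)+c_0|u|}$. This gives the stated inequalities, and in particular $n$ is nondecreasing. Finally, $\mu_{u_p}=2^{g_p-g_{p-1}}\le1$ for $p\ge2$, so $n$ is a profile. ∎

**Theorem 1.** *For a fixed β-acyclic query and $N\ge t^{1+\varepsilon}$, PlanJoin is a deterministic tuple-based algorithm with $O(1)$ rounds. It emits every result once, and at most $\lceil\mathrm{OUT}/t\rceil$ results per machine. Its load is $\tilde O(\Lambda)$, where*

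$$\Lambda=N/t+\max_n\lambda(n,t)$$

*and $n$ ranges over the profiles of the parts. Each machine computes for time $\tilde O(\Lambda)+O(\mathrm{OUT}/t)$.*

*Proof.* By Lemma 3, the degrees in a part are at most $2n_u/n_v$. Lemma 1 gives $|J_D|=O(n(D))$ for every ideal $D$. So the value $L$ in (1) is $O(1+\lambda(n,t))$.

Each step consists of $O(1)$ primitives on $\tilde O(\Lambda t)$ records. For the final enumeration, counts along a join tree locate the first result of a range. The later results follow with constant delay. ∎

## 4 A Matching Lower Bound

We show that on a random instance every cell gives rise to a plan that is essentially as efficient as the cell.

### 4.1 The Random Instance

Let $n$ be a profile with $n_u=O(N)$ for all $u$. Replace $\mu_u$ by $\lceil\gamma\mu_u\rceil$ at every initial key, where $\gamma$ is a sufficiently large constant times $\log N$. This changes each $n(D)$ by a factor $\tilde\Theta(1)$, and it ensures $n_u/n_v\ge\gamma$ for $v\subset u$. In Lemmas 4 and 6, $n$ denotes this enlarged profile.

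Give each attribute a domain of size $\mu_u$, where $u$ is its initial key. At every non-initial key $u\neq\emptyset$, **accept** each possible $u$-tuple independently with probability $\mu_u$. At the other keys, accept everything.

Let $G_u$ consist of the $u$-tuples whose projections on all keys $v\subseteq u$ are accepted. The instance $G$ has the tables $G_{e_1},\dots,G_{e_\ell}$.

**Lemma 4.** *With positive probability, both of the following hold.*

*(a) For all $v\subset u$, each tuple of $G_v$ has $\Theta(n_u/n_v)$ extensions in $G_u$.*

*(b) Let $C$ be a set of keys such that $B={\downarrow}C\setminus C$ is an ideal. Let $(A_v)_{v\in B}$ be any tables over the domains, of total size $a\ge1$. Consider a set of results of $G$ whose projections on each $v\in B$ lie in $A_v$, and any two of which differ on every key of $C$. This set has size*

$$O\big(|A_B|\,n(C)+a\log N\big).$$

*Proof.* (a) Expose the keys in order of size, and let $D={\downarrow}u\setminus\{u\}$. By induction and Lemma 1, a tuple of $G_v$ has $\Theta(n(D)/n_v)$ extensions in $G_D$.

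If $u$ is initial, each of these has exactly $\mu_u$ extensions in $G_u$. Otherwise they are already $u$-tuples, and each is accepted independently with probability $\mu_u$. The mean is $\Theta(n_u/n_v)=\Omega(\gamma)$. Chernoff's bound and a union bound over $N^{O(1)}$ tuples make the failure probability less than $1/3$.

(b) Fix $C$ and the tables $A_v$. A *candidate* is a tuple on $\bigcup C$ whose projections on the keys of $B$ lie in these tables. An attribute lies in $\bigcup C\setminus\bigcup B$ exactly when its initial key is in $C$. Hence the expected number of candidates accepted at all keys of $C$ is $E=|A_B|\,n(C)$.

Candidates that pairwise differ on every key of $C$ are accepted independently. So the probability that some $m$ such candidates are all accepted is at most $E^m/m!$. For $m\ge6E$ this is at most $2^{-m}$.

There are $N^{O(a)}$ choices of tables of total size $a$. Take $m=\lceil6E+c\,a\log N\rceil$ with a large constant $c$, and sum over $C$, $a$ and the tables. The failure probability is less than $1/3$. ∎

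Fix an instance $G$ with both properties. By Lemma 1, $|J(G)|=\Theta(n(\mathcal K))$.

### 4.2 From Ties to Plans

Suppose that some pairs of keys $v\subset u$ are declared **tied**. The connected components of the graph of ties are called **blocks**. Let $W(w)$ be the smallest ideal that contains $w$ and is a union of blocks.

**Lemma 5.** *For any choice of ties, $(W(e_1),\dots,W(e_\ell))$ is a plan.*

*Proof.* We first show that the following operation preserves β-acyclicity: choose a member $U$ and a point $z\in U$, and replace every member containing $z$ by its union with $U$.

Suppose the new family has a β-cycle with points $x_1,\dots,x_m$. Let $w_1,\dots,w_m$ be the old versions of its members, and let $P=\{i:z\in w_i\}$. If $P$ is empty or no $x_i$ lies in $U$, the cycle was already present. Otherwise $|P|\le2$, since a cycle point in $U$ lies in every new member indexed by $P$.

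[CASE 1]: $|P|=2$. The two members are consecutive, and their common cycle point is the only one in $U$. Replacing that point by $z$ gives a β-cycle in the old family.

[CASE 2]: $|P|=1$, say $P=\{1\}$. The cycle points in $w_1\cup U$ are exactly $x_m$ and $x_1$. If $w_1$ or $U$ contains both, it can replace $w_1\cup U$ in the cycle. If not, each contains one of them, and we replace $w_1\cup U$ by the two members $w_1$ and $U$, linked through $z$. Again the old family has a β-cycle.

Both cases are impossible, so the operation preserves β-acyclicity.

Now regard the keys as points. We claim that the family $({\downarrow}w)_{w\in\mathcal K}$ is β-acyclic. Its transpose consists of the sets $\{w:w\supseteq v\}$. For $v\ne\emptyset$ these are intersections of members of the transpose of $\mathcal K$, so (F3) applies. The set for $v=\emptyset$ contains every point, so it lies on no β-cycle.

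Start with $X_w={\downarrow}w$. While some tie $v\subset u$ and some $w$ have $v\in X_w$ and $u\notin X_w$, apply the operation with $z=v$ and $U=X_u$. Each $X_w$ remains an ideal inside $W(w)$, and at least one of them grows. At termination $X_w=W(w)$, so these ideals form a β-acyclic family.

Finally, an attribute lies in $\bigcup W(w)$ exactly when its initial key lies in $W(w)$. A β-cycle among the attribute sets would therefore give one among the ideals. ∎

### 4.3 Analysis

**Lemma 6.** *Let $Z$ be the join of a cell of size $L$ in $G$. There is a plan $W$ such that, for every nonempty $S\subseteq[\ell]$,*

$$|Z|=\tilde O\!\left(L^{|S|}\,\frac{n(\mathcal K)}{n(W_S)}\right).$$

*Proof.* We may assume that $Z\ne\emptyset$.

*Making the cell regular.* The frequency of a $u$-tuple is the number of members of $Z$ that project to it. Classify the members of $Z$ by the frequencies of all their projections, rounded down to powers of two. There are $q=\tilde O(1)$ classes. Take a largest class, with rounded frequencies $f_u$. It has at most $|Z|/f_u$ different projections on $u$.

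While some $u$-tuple is carried by a positive number of remaining members that is less than $f_u/(2q|\mathcal K|)$, delete those members. At most $|Z|/(2q)$ members are deleted in total. So the remaining set $Z'$ has $|Z'|\ge|Z|/(2q)$.

Put $A_u=\pi_uZ'$ and $s_u=|A_u|$, and define $s(D)$ as in Section 2.4. Each tuple of $A_u$ is carried by $\tilde\Theta(|Z'|/s_u)$ members of $Z'$. Hence each tuple of $A_v$ has $\tilde\Theta(s_u/s_v)$ extensions in $A_u$. By Lemma 1,

$$|A_D|=\tilde\Theta(s(D))\quad\text{for every ideal } D.\tag{2}$$

*Defining the plan.* Let $\Gamma$ be a polylogarithmic number, to be chosen below. Sort the keys by $s_u$. Cut the list into **levels** wherever consecutive sizes differ by a factor greater than $\Gamma$. Tie $v\subset u$ if they are on the same level. By Lemma 5, the ideals $W_i=W(e_i)$ form a plan.

Let $D$ be either $W(u)$ or the ideal generated by the block of $u$. We can list the keys of $D$, starting from $u$, so that each later key is a subset of an earlier key or is tied to a smaller earlier key. When we extend a tuple of $A_u$ along this list, the first kind of key offers one choice and the second offers $\tilde O(1)$. Thus

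$$|A_D|=\tilde O(s_u).\tag{3}$$

*Bounding one block.* Let $C$ be a block that does not contain $\emptyset$. Put $B={\downarrow}C\setminus C$ and $s_*=\min_{u\in C}s_u$.

A key of $B$ is a subset of a key of $C$ and is not tied to it, so it lies on a lower level. It follows that $B$ is an ideal and that

$$\sum_{v\in B}s_v\le|\mathcal K|\,s_*/\Gamma .$$

Choose members of $Z'$ greedily so that any two differ on every key of $C$. Each choice excludes $\tilde O(|Z'|/s_*)$ members. We therefore obtain at least $s_*/q'$ of them, where $q'=\tilde O(1)$ does not depend on $\Gamma$. Lemma 4(b) gives

$$s_*/q'=O\big(|A_B|\,n(C)+s_*\log N/\Gamma\big).$$

Take $\Gamma$ to be a large constant times $q'\log N$. Then $s_*=\tilde O(|A_B|\,n(C))$. Together with (2) and (3), this yields

$$s(C)=\frac{s({\downarrow}C)}{s(B)}=\tilde O\!\left(\frac{s_*}{|A_B|}\right)=\tilde O(n(C)).\tag{4}$$

*Combining the blocks.* Let $S\ne\emptyset$. Since $s_{e_i}\le L$, (2) and (3) give

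$$s(W_S)=\tilde O\Big(\prod_{i\in S}|A_{W_i}|\Big)=\tilde O(L^{|S|}).$$

The set $\mathcal K\setminus W_S$ is a union of blocks, none of which contains $\emptyset$. Applying (2) to $\mathcal K$ and (4) to each of these blocks, we get

$$|Z|=\tilde O(|A_{\mathcal K}|)=\tilde O\big(s(W_S)\,s(\mathcal K\setminus W_S)\big)=\tilde O\big(L^{|S|}\,n(\mathcal K\setminus W_S)\big).$$

This is the stated bound. ∎

**Theorem 2.** *Fix a β-acyclic query and a profile $n$ with all $n_u=O(N)$. For $v\subset u$, let $\Delta(u|v)=\Omega(n_u/n_v)$ be positive integers. For every $t$ there is an instance $I'$ without dangling tuples, in which all $u$-degrees of $v$-tuples are at most $\Delta(u|v)$, such that*

$$\mathrm{opt}(I',t)=\tilde\Omega(\lambda(n,t)).$$

*Proof.* Let $L=\mathrm{opt}(G,t)$. Some cell of size $L$ has at least $|J(G)|/t=\tilde\Omega(n(\mathcal K)/t)$ results. Lemma 6 gives a plan with $L^{|S|}=\tilde\Omega(n(W_S)/t)$ for all $S\ne\emptyset$. Hence $L=\tilde\Omega(\lambda(n,t))$.

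The degrees in $G$ are $\tilde O(\Delta(u|v))$. So for each pair $v\subset u$ we can color $G_u$ with $\tilde O(1)$ colors, in such a way that each $v$-tuple has at most $\Delta(u|v)$ extensions of any one color.

A choice of one color for every pair defines a subinstance that satisfies the degree bounds. These $\tilde O(1)$ **color classes** partition $J(G)$. Overlaying their covers shows that $\mathrm{opt}(G,t)$ is at most the sum of their values of $\mathrm{opt}$. Let $I'$ be the class with the largest value, with its dangling tuples removed. ∎

## 5 Optimality of PlanJoin

### 5.1 Arbitrary Bounds on the Statistics

**Theorem 3.** *Fix a β-acyclic query and a height bound $b$, and let $N\ge t^{1+\varepsilon}$. For every instance $I$ with at most $N$ tuples, there is an instance $I'$ such that:*

1. *no table of $I'$ is larger than the corresponding table of $I$;*
2. *$\tau(I')\le\tau(I)$ for every statistic $\tau$ of height at most $b$;*
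3. *the load of PlanJoin on $I$ is $\tilde O(N/t+\mathrm{opt}(I',t))$.*

*Consequently, let $\mathcal C$ be the class of instances with at most $N$ tuples that satisfy any given upper bounds on table sizes and on statistics of height at most $b$. The worst-case load of PlanJoin over $\mathcal C$ is at most a polylogarithmic factor times that of any constant-round tuple-based algorithm.*

*Proof.* If the join is empty, take $I'$ to be empty. Otherwise take the part whose profile maximizes $\lambda(n,t)$, and put $\Delta(u|v)=2^{\delta_b(u|v)}$. By Lemma 3, Theorem 2 applies. Let $I'$ be the instance it provides. Item 3 then follows from Theorem 1.

For a pattern $\tau$, let $\Delta(\tau)$ be the product of $\Delta(u|v)$ over the edges that lead from a parent $v$ to a child $u\supset v$. Choosing a match from the root outwards shows that $\tau(I')\le\Delta(\tau)$.

We claim the following for $i\le b$. If $\tau$ has height at most $i$ and root label $v$, then each tuple of $J_v(I_i)$ is the root of at least $\Delta(\tau)$ matches in $I$.

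This is clear for $i=0$. For the induction step, take a tuple of $J_v(I_{i+1})$.

* For a child labelled $u\supset v$, it has at least $2^{\delta_i(u|v)}\ge\Delta(u|v)$ extensions in $J_u(I_i)$.
* For a child labelled $u\subseteq v$, its projection lies in $J_u(I_i)$.

Applying the induction hypothesis to the children proves the claim. Hence

$$\tau(I')\le\Delta(\tau)\le\tau(I),\tag{5}$$

which is item 2. Item 1 follows because $I'$ has no dangling tuples. Finally, $I\in\mathcal C$ implies $I'\in\mathcal C$. ∎

### 5.2 The Optimal Load as a Function of the Sizes

**Corollary 1.** *Fix a β-acyclic query and a sufficiently large constant $c$. Let $N_1,\dots,N_\ell,N_{out}\ge1$, with $N=\sum_iN_i\ge t^{1+\varepsilon}$. Over the instances with $|R_i|\le N_i$ and $\mathrm{OUT}\le N_{out}$, the optimal load of constant-round tuple-based algorithms is*

$$\tilde\Theta\left(\frac Nt+\max_{n}\ \min_{W}\ \max_{S\ne\emptyset}\left(\frac{n(W_S)}{t}\right)^{1/|S|}\right),$$

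*where $n$ ranges over the profiles with $n_{e_i}\le cN_i$ and $n(\mathcal K)\le cN_{out}$.*

*Proof.* Let $\tau$ be the pattern that counts a subjoin $J_D$. By the proof of Lemma 1, $n(D)$ is the product of $n_u/n_v$ over the same edges as in $\Delta(\tau)$. By Lemma 3 and (5), the profile of every part therefore satisfies the constraints. Theorem 1 gives the upper bound.

Conversely, given a profile that satisfies the constraints, apply Theorem 2 with

$$\Delta(u|v)=\max\big(1,\lfloor n_u/(cn_v)\rfloor\big).$$

Every factor of $\Delta(\tau)$ is at most $n_u/n_v$, and any factor larger than $1$ is at most $n_u/(cn_v)$. So $\Delta(\tau)\le\max(1,n(D)/c)$, and the resulting instance respects all the size bounds. ∎

After taking logarithms, the formula can be evaluated by finitely many linear programs. Since $c$ may be any large constant, it also covers the case where only the total input size is bounded.

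**Example 1 (Star schema).** Join $R_0(x_1,\dots,x_q)$ with $q\ge2$ arms $R_i(x_i,y_i)$. Allow $N\ge t^q$ input tuples and $\sigma N$ results, where $\sigma\ge1$. We show that the optimal load is $\tilde\Theta(L_0)$, where

$$L_0=\max_{1\le p\le q}\ \min\left(\frac{N}{t^{1/p}},\ \frac{N\sigma^{1/p}}{t}\right).$$

The nonempty keys are $\{x_i\}$, $\{x_i,y_i\}$ and $X_j=\{x_1,\dots,x_j\}$ for $j\ge2$. Among them only the $X_j$ are non-initial.

*Lower bound.* The term for $p=1$ is $N/t$. For $p\ge2$, let $f=\min(\sigma^{1/p},t)$. Put $n_{x_i}=N/f$ and $n_{x_iy_i}=N$ for $i\le p$. Put $n_{x_i}=n_{x_iy_i}=1$ for $i>p$, and $n_{X_j}=N$ for all $j\ge2$. This is a profile because $f^2\le N$, and $n(\mathcal K)=Nf^p\le\sigma N$.

If some $W_i$ with $1\le i\le p$ contains an $X_j$, then $n(W_i)\ge Nf$. Otherwise $n(W_{\{1,\dots,p\}})\ge N^p$. So $\lambda(n,t)\ge\min(Nf/t,\,N/t^{1/p})$, which is the $p$-th term of $L_0$.

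*Upper bound.* Take a profile that satisfies the constraints, and put $f_i=n_{x_iy_i}/n_{x_i}$. Then $n_{e_0}\prod_if_i=O(\sigma N)$. Let $p\le q$ be the largest integer with $N/t^{1/p}\le L_0$.

If $p=q$, the plan $W_i={\downarrow}e_i$ has $n(W_S)=O(N^{\min(|S|,q)})$, which suffices.

If $p<q$, then $N\sigma^{1/(p+1)}/t\le L_0<N/t^{1/(p+1)}$. In particular $\sigma<t^p\le N/t$. Leave $R_0$ and the $p$ arms with the largest $f_i$ unchanged, and put $W_i={\downarrow}\{e_0,e_i\}$ for every other arm. There are three kinds of sets $S$.

* A set of unchanged arms contributes $O(N/t^{1/p})$.
* Any other singleton has $n(W_S)=O(N\sigma^{1/(p+1)})$, so it contributes $O(L_0)$.
* Any other set has $|S|\ge2$ and $n(W_S)=O(\sigma N)$, so it contributes $O(N/t)$.

Thus the optimal load rises in stages, like $\sigma^{1/2},\sigma^{1/3},\dots,\sigma^{1/q}$, with a plateau after each stage.

### 5.3 Discussion

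We first return to the yardstick of [1].

**Corollary 2.** *For a fixed β-acyclic query there is a constant $c$ with the following property. On instances with exactly $N\ge t^{1+\varepsilon}$ tuples and $\sigma\ge(\log N)^c$, PlanJoin is $(O(1),k)$-minimal with $k=1+\tilde O(\sigma^{-1/2})=1+o(1)$.*

*Proof.* Take $I'$ from Theorem 3 and form the union of $I$ and $I'$ over disjoint domains. It has between $N$ and $2N$ tuples. It has at most $2^\ell\,\mathrm{OUT}$ results, because the join size of each connected component of the query is a statistic.

The tuple-based algorithm of [4] quoted in Section 1.1 therefore gives $\mathrm{opt}(I',t)=O(N\sqrt\sigma/t)$. Hence $\Lambda=\tilde O(\sigma^{-1/2}\,\mathrm{OUT}/t)$ in Theorem 1. That theorem gives the required bounds on workload, traffic and computation. ∎

Next consider one machine with a memory of $M\le N$ tuples and disk blocks of $B$ tuples, where $M/B$ is at least a large constant. Tuples are indivisible. A result is emitted when its $\ell$ tuples are in memory together, and it need not be written to disk.

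**Corollary 3.** *Fix a β-acyclic query and a class $\mathcal C$ as in Theorem 3. If some algorithm in this model uses at most $X$ I/Os on every instance of $\mathcal C$, then PlanJoin can be run on $\mathcal C$ with $\tilde O(N/B+X)$ I/Os.*

*Proof.* After counting the subjoins, choose the least $t$ for which every part has $L\le M$ in (1). Steps 1 to 4 are sorts and scans of $\tilde O(N+tM)$ records. Each cell can then be joined with $O(M/B)$ I/Os. The total cost is $\tilde O((N+tM)/B)$, which suffices if $t=1$.

If $t>1$, then for some part every plan has a set $S$ with $n(W_S)=\Omega(tM^{|S|})$. By Lemma 6, covering the corresponding instance $G$ takes $\tilde\Omega(t)$ cells of size $2M$. The same is true of one of its color classes for $\Delta=2^{\delta_b}$. By (5), that class belongs to $\mathcal C$ once its dangling tuples are removed.

Cutting a run of $X$ I/Os into segments of $\lfloor M/B\rfloor$ I/Os yields a cover by $O(1+XB/M)$ such cells [14]. Hence $tM/B=\tilde O(M/B+X)$. ∎

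## 6 Related Work

Huang and Fu [1] supply the skew factor, the goal of balancing the output, and the approach of collecting statistics before assigning results. Optimal communication for two tables is due to Beame, Koutris and Suciu [2] and to Hu, Yi and Tao [3].

The closest work is that of Hu and Yi [4], described in Section 1.1. For r-hierarchical joins their guarantee holds on each instance up to a constant factor, which is stronger than ours. Their lower bound uses a random middle table in a chain of three. Section 4 extends this idea to every profile of every β-acyclic query.

Worst-case load in terms of $N$ alone is studied in [17, 5, 7]. The κ-Join algorithm of Frisk, Fan and Koutris [7] joins selected tables before distributing them, as PlanJoin does. Zhao, Deep, Frisk and Koutris [8] study output-sensitive sequential evaluation with projections, which is a different cost measure.

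In external memory, Hu and Yi [6] bound the cost of acyclic joins by subjoin sizes and prove optimality for certain classes. They also materialize subjoins for unbalanced chains. Lemma 2 belongs to the family of subjoin bounds developed in [6, 4, 5]. The new point is that minimizing this bound over plans is always enough (Lemma 6), and that a constant number of splits reduces any instance to profiles (Lemma 3).

Several tools are borrowed. Splitting by degrees is standard [15, 16, 7]. The estimate $E^m/m!$ in Lemma 4 is the disjointness lemma of Erdős and Tetali [13]. Section 3.3 follows the idea of Walker's alias method [18]. The principle that random relations are the hardest to decompose has a precedent in Muchnik's work on common information [19].

## 7 Conclusion

For a fixed β-acyclic join, one strategy attains the best load that a constant-round tuple-based algorithm can guarantee from size and degree statistics, up to polylogarithmic factors. It splits by degrees, materializes the best subjoins, and cuts their join into cells. In particular, this determines the optimal load at every skew factor.

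The results are asymptotic. The number of rounds and the exponent of the logarithm grow quickly with the query, and we make no claim about practical speed. Acyclic joins that contain a β-cycle remain open, as do lower bounds for algorithms that encode tuples.
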